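# A Direct Proof of a Corrected Stability Theorem for Robust Benson Efficient Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**
We revisit a theorem of Anh, Thuy and Zhao, which states that the robust Benson efficient solution map of a parametric uncertain vector optimization problem has nonempty values and is lower semicontinuous and Hausdorff upper semicontinuous. As printed, the theorem is false: each conclusion can fail for linear data. Its proof relies on an unstated Slater-type condition. We add this condition and give a short proof without scalarization. The proof assumes compact decision and scenario sets, a convex decision set, and a continuous objective that is naturally quasiconvex in the reference scenario. The printed assumptions of a compact base and of near subconvexlikeness are not needed. Under the same added condition, the constrained version and Hausdorff well-posedness follow at once.

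**Keywords** Uncertain vector optimization · Robust Benson efficient solution · Free disposal set · Stability · Well-posedness

**Mathematics Subject Classification** 49K40 · 90C29 · 90C31

## 1 Introduction

Proper efficiency is used in vector optimization to exclude solutions with unbounded trade-offs. Benson [3] expressed it through the closed cone generated by the shifted image of the objective. Later, Chicco et al. [5] introduced optimality with respect to improvement sets, and Zhao and Yang [13] studied Benson efficiency in that setting. Existence, density and stability results involving improvement sets can be found in [1, 7, 8].

For problems with uncertain data, Wang et al. [12] obtained optimality conditions for robust Benson efficient solutions. Anh, Thuy and Zhao [2] then studied these solutions with respect to free disposal sets. Their central result is the stability theorem [2, Theorem 4.3], from which their constrained and well-posedness theorems [2, Theorems 4.4, 5.1 and 5.2] are derived. The only earlier argument we know for it is theirs. It represents the solution set by strictly positive functionals, studies the scalarized solution maps jointly in the functional and the parameter, and passes to the whole dual cone by density.

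That theorem cannot be proved as printed, since it is false (Example 4.1). We prove it under one additional assumption, (H3) below, and without two of the printed ones. Assumption (H3) is equivalent to a nonemptiness property that the argument in [2] takes for granted (Proposition 4.1). It holds automatically in the setting of [2] when there is only one scenario. Our proof needs only a weaker density condition on the unperturbed problem, and no weaker condition on that problem can suffice (Proposition 4.2).

The idea is to place the Benson solution set between the solution sets of two systems of inequalities. The smaller set is dense in the larger one, so a single finite set approximates all nearby solution sets. Several ingredients have precedents. Deducing continuity from the density of strictly feasible points goes back to Evans and Gould [6] and Hogan [9]. Approximation along a segment, and comparison of the solution set with a larger set contained in its closure, both occur in [2]. The covering argument for existence is that of Bergstrom [4], and a finite-dimensional reduction related to Lemma 3.1 appears in [10, Lemma 2.5]. The simplification comes from applying these ideas directly to the vector problem, so that no linear functional enters the proof.

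Section 2 fixes the notation. Section 3 gives the optimality conditions that replace scalarization. Section 4 proves the stability theorem and examines its assumptions. Section 5 treats well-posedness, and Sect. 6 concludes.

## 2 Preliminaries

All spaces are real normed spaces. Let $K$ be a closed convex pointed cone with nonempty interior in $\mathbb Y\ne\{0\}$, and let $K^*$ be its dual cone. We write $a\le b$ if $b-a\in K$, and $a<b$ if $b-a\in\operatorname{int}K$. Since $0\notin\operatorname{int}K$ and $K+\operatorname{int}K\subseteq\operatorname{int}K$, the relation $<$ is a strict partial order, and each of $a\le b<c$ and $a<b\le c$ implies $a<c$. The closure of $\{tm:t\ge0,\ m\in M\}$ is denoted by $\operatorname{clcone}M$.

Let $\Omega\subseteq\mathbb X$, $\Theta$ and $\Gamma$ be nonempty sets of decisions, scenarios and parameters. Fix a reference scenario $\theta_0\in\Theta$, a nonempty set $\Sigma\subseteq\Omega\times\Theta$, and maps $\zeta:\Omega\times\Theta\times\Gamma\to\mathbb Y$ and $d:\Gamma\to\mathbb Y$. Put
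$$
f(x,\gamma):=\zeta(x,\theta_0,\gamma),\qquad A(\gamma):=\{\zeta(z,\gamma)+d(\gamma):z\in\Sigma\}.
$$

**Definition 2.1** (cf. [2, Definitions 4.1 and 4.2]) The set of *robust Benson efficient solutions* for the scenario $\theta_0$ and the free disposal set $d(\gamma)+K$ is
$$
B(\gamma):=\{x\in\Omega:\operatorname{clcone}(A(\gamma)-f(x,\gamma)+K)\cap(-K)=\{0\}\}.
$$

The stability results of [2] concern $d\equiv d_0\in\operatorname{int}K$, and the unconstrained problem corresponds to $\Sigma=\Omega\times\Theta$. We let $d$ vary only for use in Sect. 5.

**Definition 2.2** The map $B$ is *Hausdorff upper semicontinuous* at $\gamma_0$ if, for every open ball $U$ centered at $0\in\mathbb X$, one has $B(\gamma)\subseteq B(\gamma_0)+U$ for all $\gamma$ near $\gamma_0$. It is *Hausdorff continuous* at $\gamma_0$ if, in addition, $B(\gamma_0)\subseteq B(\gamma)+U$ for all $\gamma$ near $\gamma_0$. It is *lower semicontinuous* at $\gamma_0$ if every open set meeting $B(\gamma_0)$ meets $B(\gamma)$ for all $\gamma$ near $\gamma_0$.

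Clearly, Hausdorff continuity implies lower semicontinuity.

**Definition 2.3** ([11], in the form of [2, Definition 2.6]) Let $\Omega$ be convex. A map $g:\Omega\to\mathbb Y$ is *naturally $K$-quasiconvex* if, for all $u,x\in\Omega$ and $\lambda\in\,]0,1[$, there is $\mu\in\,]0,1[$ with
$$
g(\lambda u+(1-\lambda)x)\le\mu g(u)+(1-\mu)g(x).
$$

We use the following assumptions.

- **(H1)** $\Omega$ and $\Sigma$ are compact, and $\zeta$ and $d$ are continuous.
- **(H2)** $\Omega$ is convex, and $f(\cdot,\gamma)$ is naturally $K$-quasiconvex for each $\gamma\in\Gamma$.
- **(H3)** For each $\gamma\in\Gamma$ and $a\in A(\gamma)$, there is $u\in\Omega$ with $f(u,\gamma)<a$.

By the *printed hypotheses* we mean those of [2, Theorem 4.3]. They are $\Sigma=\Omega\times\Theta$, $d\equiv d_0\in\operatorname{int}K$, (H1), (H2), and the following two.

- $(\mathcal A0)$ $K$ has a compact base.
- $(\mathcal A'1)$ $\operatorname{clcone}(A(\gamma)+K)$ is convex for each $\gamma\in\Gamma$.

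That theorem asserts that $B$ then has nonempty values and is lower semicontinuous and Hausdorff upper semicontinuous on $\Gamma$.

## 3 Optimality Conditions for Robust Benson Efficient Solutions

We compare $B(\gamma)$ with the sets
$$
I(\gamma):=\{x\in\Omega:\text{no }a\in A(\gamma)\text{ satisfies }a\le f(x,\gamma)\},
$$
$$
W(\gamma):=\{x\in\Omega:\text{no }a\in A(\gamma)\text{ satisfies }a<f(x,\gamma)\}.
$$
They are the analogues of the optimal and weakly optimal sets for an improvement set.

**Lemma 3.1** *If* (H1) *holds, then $I(\gamma)\subseteq B(\gamma)\subseteq W(\gamma)$ for every $\gamma\in\Gamma$.*

*Proof* Fix $x\in\Omega$ and consider the compact set $M:=A(\gamma)-f(x,\gamma)$. If $x\notin W(\gamma)$, then $M$ contains a nonzero point of $-K$, so $x\notin B(\gamma)$.

If $x\in I(\gamma)$, then $\delta:=\operatorname{dist}(M,-K)>0$. Let $y\in\operatorname{clcone}(M+K)\cap(-K)$, and write $y=\lim(t_nm_n+k_n)$ with $t_n\ge0$, $m_n\in M$ and $k_n\in K$. Since $y-k_n\in-K$,
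$$
t_n\delta\le\operatorname{dist}(t_nm_n,-K)\le\|t_nm_n+k_n-y\|\to0.
$$
As $M$ is bounded, $t_nm_n\to0$. Hence $y=\lim k_n\in K\cap(-K)=\{0\}$, and so $x\in B(\gamma)$. □

The argument in [2] starts instead from the claim that each $x\in B(\gamma)$ satisfies
$$
\tau(f(x,\gamma))\le\min\tau(A(\gamma))\tag{1}
$$
for some functional $\tau$ that is positive on $K\setminus\{0\}$; see [2, Theorem 3.2 and Lemma 4.1]. This can fail even under (H3), because convexity of $\operatorname{clcone}(A(\gamma)+K)$ need not survive a translation of $A(\gamma)$.

**Example 3.1** Take $K=\mathbb R^2_+$, $d_0=(1,1)$, $\Omega=[0,1]$, $\Theta=\{0,1,2\}$, $\Sigma=\Omega\times\Theta$ and $\theta_0=0$. With no dependence on $\gamma$, let
$$
\zeta(x,0)=(x,x),\qquad\zeta(x,1)=(-\tfrac34,0),\qquad\zeta(x,2)=(0,-\tfrac34).
$$
Then $A$ consists of $(\frac14,1)$, $(1,\frac14)$ and the segment from $(1,1)$ to $(2,2)$. Thus $f(0)<a$ for all $a\in A$, and $\operatorname{clcone}(A+K)=K$. So (H3) and all the printed hypotheses hold. We have $\frac34\in I\subseteq B$. However, every nonzero $\tau=(\tau_1,\tau_2)\in K^*$ satisfies
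$$
\tau(f(\tfrac34))=\tfrac34(\tau_1+\tau_2)>\tfrac58(\tau_1+\tau_2)\ge\min\tau(A),
$$
so (1) fails.

## 4 Semicontinuity of Robust Benson Efficient Solution Maps

Stability at $\gamma$ is governed by the density condition
$$
I(\gamma)\ne\emptyset\quad\text{and}\quad W(\gamma)\subseteq\operatorname{cl}I(\gamma).\tag{R}
$$

**Lemma 4.1** *If* (H1)–(H3) *hold, then* (R) *holds at every $\gamma\in\Gamma$.*

*Proof* We omit $\gamma$ from the notation. If $x\in\Omega\setminus I$, then $a\le f(x)$ for some $a\in A$, so (H3) gives
$$
f(u)<f(x)\quad\text{for some }u\in\Omega.\tag{2}
$$
If $I$ were empty, the relatively open sets $\{x\in\Omega:f(u)<f(x)\}$, $u\in\Omega$, would cover $\Omega$. A finite subcover, indexed by $u_1,\dots,u_m$, would give a finite set $\{f(u_1),\dots,f(u_m)\}$ with no minimal element for $<$. This is impossible.

Now let $x\in W\setminus I$, take $u$ as in (2), and put $x_\lambda:=\lambda u+(1-\lambda)x$ for $\lambda\in\,]0,1[$. By (H2), for some $\mu\in\,]0,1[$,
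$$
f(x_\lambda)\le\mu f(u)+(1-\mu)f(x)<f(x).
$$
Any $a\in A$ with $a\le f(x_\lambda)$ would satisfy $a<f(x)$, contrary to $x\in W$. Hence $x_\lambda\in I$, and letting $\lambda\to0$ gives $x\in\operatorname{cl}I$. □

We can now prove the main result.

**Theorem 4.1** *Assume* (H1).

(a) *If* (R) *holds at $\gamma_0$, then $B$ has nonempty values near $\gamma_0$ and is Hausdorff continuous at $\gamma_0$.*

(b) *If* (H2) *and* (H3) *hold, then $B$ has nonempty values and is Hausdorff continuous on $\Gamma$. In particular, it is lower semicontinuous and Hausdorff upper semicontinuous on $\Gamma$.*

*Proof* By Lemma 4.1, it suffices to prove (a). Let $U$ be an open ball centered at $0$. The balls $x+U$, $x\in I(\gamma_0)$, cover the compact set $\operatorname{cl}I(\gamma_0)$. By (R), there is therefore a nonempty finite set $N\subseteq I(\gamma_0)$ with $W(\gamma_0)\subseteq N+U$. We claim that, for all $\gamma$ near $\gamma_0$,
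$$
N\subseteq I(\gamma)\subseteq B(\gamma)\subseteq W(\gamma)\subseteq N+U.\tag{3}
$$
The two middle inclusions are Lemma 3.1.

If the first inclusion fails arbitrarily near $\gamma_0$, there are $x\in N$, $\gamma_n\to\gamma_0$ and $z_n\in\Sigma$ with $\zeta(z_n,\gamma_n)+d(\gamma_n)\le f(x,\gamma_n)$. Passing to the limit along a convergent subsequence of $\{z_n\}$ contradicts $x\in I(\gamma_0)$.

If the last inclusion fails arbitrarily near $\gamma_0$, there are $\gamma_n\to\gamma_0$ and $x_n\in W(\gamma_n)\setminus(N+U)$, and we may assume $x_n\to x\in\Omega$. Since $N+U$ is open, $x\notin N+U$, so $x\notin W(\gamma_0)$. Thus $\zeta(z,\gamma_0)+d(\gamma_0)<f(x,\gamma_0)$ for some $z\in\Sigma$. This strict inequality persists at $(x_n,\gamma_n)$ for large $n$, contradicting $x_n\in W(\gamma_n)$.

Applying (3) at $\gamma$ and at $\gamma_0$ yields $B(\gamma)\ne\emptyset$, $B(\gamma)\subseteq B(\gamma_0)+U$ and $B(\gamma_0)\subseteq B(\gamma)+U$. □

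**Remark 4.1** The proof uses neither $(\mathcal A0)$ nor $(\mathcal A'1)$, and $\mathbb Y$ may be infinite dimensional. Assumption (H3) holds whenever $\zeta(x,\theta_0,\gamma)<\zeta(x,\theta,\gamma)+d(\gamma)$ for all $(x,\theta)\in\Sigma$ and $\gamma\in\Gamma$. For $d\equiv d_0\in\operatorname{int}K$, this includes the case $\Theta=\{\theta_0\}$ and the case where $\theta_0$ is a most favorable scenario for every decision.

The proof of Theorem 4.1 is now complete. We next explain why an additional assumption is needed.

**Example 4.1** Take $K=\mathbb R^2_+$, $d_0=(1,1)$, $\Omega=\Theta=[0,1]$, $\Sigma=\Omega\times\Theta$, $\theta_0=0$, $\Gamma=[-1,1]^2$ and
$$
\zeta(x,\theta,\gamma)=x\gamma-\theta d_0.
$$
For fixed $\gamma$, this map is linear in $(x,\theta)$, and all the printed hypotheses hold. The cone in Definition 2.1 is
$$
\operatorname{clcone}\big(\{t\gamma:-x\le t\le1-x\}+K\big).
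$$

- For $\gamma=(0,0)$, the cone is $K$, so $B(\gamma)=[0,1]$.
- For $\gamma=(\alpha,0)$ with $\alpha>0$, it is $K$ if $x=0$ and contains $(-1,0)$ if $x>0$. So $B(\gamma)=\{0\}$.
- For $\gamma=(\alpha,\beta)$ with $\alpha>0>\beta$, the functional $(-\beta,\alpha)$ is nonnegative on the cone and negative on $-K\setminus\{0\}$. So $B(\gamma)=[0,1]$.

Hence $B$ is not lower semicontinuous at $(0,0)$ and not Hausdorff upper semicontinuous at $(1,0)$. Here (H3) holds with $\le$ in place of $<$, so its strictness is essential.

If we take $\zeta(x,\theta,\gamma)=x\gamma-2\theta d_0$ instead, the printed hypotheses still hold. Now $f(x,\gamma)-d_0\in A(\gamma)$ for every $x$, so $B(\gamma)=\emptyset$ for every $\gamma$.

Nonemptiness also fails for the data of [2, Example 4.1]. There $\theta_0=1$ and $\zeta(x,0,0)+d_0-\zeta(x,1,0)=(-1,-2)$ for all $x$, so $B(0)=\emptyset$.

The proof of [2, Theorem 4.2], on which [2, Theorem 4.3] depends, chooses a point of
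$$
\widehat E(\tau,\gamma):=\{x\in\Omega:\tau(f(x,\gamma))<\min\tau(A(\gamma))\},\qquad\tau\in K^*\setminus\{0\},
$$
without showing that one exists. Assumption (H3) is exactly this missing property.

**Proposition 4.1** *Under* (H1) *and* (H2), *assumption* (H3) *holds if and only if $\widehat E(\tau,\gamma)\ne\emptyset$ for all $\tau\in K^*\setminus\{0\}$ and $\gamma\in\Gamma$.*

*Proof* We omit $\gamma$. If (H3) holds, apply it to a minimizer of $\tau$ on $A$. Since $\tau$ is positive on $\operatorname{int}K$, the resulting $u$ lies in $\widehat E(\tau)$.

For the converse, we first reprove the known fact that $f(\Omega)+K$ is convex. Given $x_0,x_1\in\Omega$ and $m\in[0,1]$, put $x_\lambda:=(1-\lambda)x_0+\lambda x_1$ and $y_\mu:=(1-\mu)f(x_0)+\mu f(x_1)$. Let $L_0$, respectively $L_1$, be the set of $\lambda\in[0,1]$ such that $f(x_\lambda)\le y_\mu$ for some $\mu\in[0,m]$, respectively $\mu\in[m,1]$. These sets are closed, contain $0$ and $1$ respectively, and cover $[0,1]$ by (H2). So they share a point $\lambda$. As $y_m$ is a convex combination of the two corresponding points $y_\mu$, we get $f(x_\lambda)\le y_m$. This proves the convexity.

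It follows that $G:=f(\Omega)+\operatorname{int}K$ is open and convex. If (H3) fails, some $a\in A$ lies outside $G$. The Hahn–Banach theorem then gives a nonzero continuous linear functional $\tau$ with $\tau(a)\le\inf\tau(G)$. Consequently $\tau\in K^*$ and $\tau(a)\le\min\tau(f(\Omega))$, so $\widehat E(\tau)=\emptyset$. □

Assumption (H3) is a sufficient condition. The next result shows that (R) is the exact one, if stability is to hold for every perturbation allowed by the printed hypotheses.

**Proposition 4.2** *Assume the printed hypotheses and fix $\gamma_0\in\Gamma$. The family*
$$
\zeta_s:=s\,\zeta(\cdot,\cdot,\gamma_0)+(s-1)d_0,\qquad s\in[\tfrac12,2],
$$
*also satisfies the printed hypotheses, and $\zeta_1=\zeta(\cdot,\cdot,\gamma_0)$. If its solution map $s\mapsto B_s$ is nonempty valued, lower semicontinuous and Hausdorff upper semicontinuous at $s=1$, then* (R) *holds at $\gamma_0$.*

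*Proof* We omit $\gamma_0$ and use the subscript $s$ for the objects associated with $\zeta_s$. Since $A_s=sA$ and $f_s=sf+(s-1)d_0$, the printed hypotheses are preserved. For $a\in A$,
$$
sa-f_s(x)=s(a-f(x))+(1-s)d_0.
$$
Together with $d_0\in\operatorname{int}K$ and Lemma 3.1, this gives
$$
W\subseteq I_s\subseteq B_s\quad(s<1),\qquad B_s\subseteq W_s\subseteq I\quad(s>1).
$$
Hausdorff upper semicontinuity, as $s\uparrow1$, yields $W\subseteq\operatorname{cl}B_1$. Lower semicontinuity, as $s\downarrow1$, yields $\emptyset\ne B_1\subseteq\operatorname{cl}I$. These two inclusions imply (R). □

We turn to the constrained problem. Let $C$ be a closed convex cone in a space $\mathbb V$. A map $\eta:\Omega\times\Theta\to\mathbb V$ is *$C$-lower semicontinuous* if, for each $z$ and each neighborhood $O$ of $\eta(z)$, it maps some neighborhood of $z$ into $O+C$.

**Corollary 4.1** *Let $\Omega$ and $\Theta$ be compact, $\zeta$ and $d$ continuous, and $\eta$ $C$-lower semicontinuous. Suppose that $\Sigma:=\eta^{-1}(-C)$ is nonempty and that* (H2) *and* (H3) *hold. Then* (H1) *holds, and $B$ has nonempty values and is Hausdorff continuous on $\Gamma$.*

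*Proof* The set $O:=\mathbb V\setminus(-C)$ is open and satisfies $O+C=O$. Hence $\eta^{-1}(O)$ is open in $\Omega\times\Theta$, and its complement $\Sigma$ is compact. Apply Theorem 4.1(b). □

This corrects [2, Theorem 4.4]. It also removes the quasiconvexity of $\eta$ and replaces the Slater condition on $\eta$ by $\Sigma\ne\emptyset$.

## 5 Hausdorff Well-posedness

Fix $k_0\in K\setminus\{0\}$. For $\varepsilon\ge0$, let $\widehat B(\gamma,\varepsilon)$ be the set obtained from Definition 2.1 by replacing $d(\gamma)$ with $d(\gamma)+\varepsilon k_0$.

**Definition 5.1** ([2, Definitions 5.2 and 5.4]) The problem is *Hausdorff well-posed* on $\Gamma$ if, for every $\gamma\in\Gamma$, the set $B(\gamma)$ is nonempty and $\widehat B$ is Hausdorff upper semicontinuous at $(\gamma,0)$.

**Theorem 5.1** *Under* (H1)–(H3), *the map $\widehat B$ has nonempty values and is Hausdorff continuous on $\Gamma\times\mathbb R_+$. In particular, the problem is Hausdorff well-posed on $\Gamma$. This includes the constrained problem under the assumptions of Corollary 4.1.*

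*Proof* Regard $(\gamma,\varepsilon)$ as the parameter. Assumptions (H1) and (H2) remain valid. So does (H3), because $f(u,\gamma)<a$ implies $f(u,\gamma)<a+\varepsilon k_0$. Apply Theorem 4.1(b). □

**Remark 5.1** Theorem 5.1 corrects [2, Theorems 5.1 and 5.2]. Example 4.1 shows that these two results and [2, Theorem 4.4] also fail as printed. For the constrained statements, take $\eta$ constant with value in $-\operatorname{int}C$.

## 6 Conclusions

The stability theorem of [2] needs an additional hypothesis. Under compactness, continuity, natural quasiconvexity on a convex set, and the condition (H3) implicit in the original argument, it follows from the chain of inclusions (3). The same chain gives Hausdorff continuity for constrained problems and for approximate solutions. Within the printed hypotheses, the density condition (R) characterizes the problems that are stable under every admissible perturbation.

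## References

1. Anh, L.Q., Duoc, P.T., Thuy, V.T.M.: Existence and stability to vector optimization problems via improvement sets. J. Appl. Numer. Optim. **5**(2), 219–235 (2023)
2. Anh, L.Q., Thuy, V.T.M., Zhao, X.: Qualitative properties of robust Benson efficient solutions of uncertain vector optimization problems. J. Optim. Theory Appl. **205**, 19 (2025)
3. Benson, H.P.: An improved definition of proper efficiency for vector maximization with respect to cones. J. Math. Anal. Appl. **71**(1), 232–241 (1979)
4. Bergstrom, T.C.: Maximal elements of acyclic relations on compact sets. J. Econ. Theory **10**(3), 403–404 (1975)
5. Chicco, M., Mignanego, F., Pusillo, L., Tijs, S.: Vector optimization problems via improvement sets. J. Optim. Theory Appl. **150**(3), 516–529 (2011)
6. Evans, J.P., Gould, F.J.: Stability in nonlinear programming. Oper. Res. **18**(1), 107–118 (1970)
7. Han, Y.: Density and connectedness of optimal points with respect to improvement sets. Optimization **72**(4), 979–1008 (2023)
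8. Han, Y., Zhao, K.Q.: Stability of optimal points with respect to improvement sets. J. Optim. Theory Appl. **199**(3), 904–930 (2023)
9. Hogan, W.W.: Point-to-set maps in mathematical programming. SIAM Rev. **15**(3), 591–603 (1973)
10. Huong, N.T.T.: Approximate proper efficiency in vector optimization via Benson's approach. arXiv:2312.01428 (2023)
11. Tanaka, T.: Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions. J. Optim. Theory Appl. **81**, 355–377 (1994)
12. Wang, Q., Jin, J., Zhai, Y.: Higher-order optimality conditions of robust Benson proper efficient solutions in uncertain vector optimization problems. Optim. Lett. **18**(6), 1475–1490 (2023)
13. Zhao, K.Q., Yang, X.M.: E-Benson proper efficiency in vector optimization. Optimization **64**(4), 739–752 (2015)
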